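\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,framed,enumitem}
\usepackage{hyperref}
\setenumerate{label=(\alph*),topsep=0.2em}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\K}{\mathbb K}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\To}{\mathbf T}
\newcommand{\Uo}{\mathbf U}
\newcommand{\Vo}{\mathbf V}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ran}{ran}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
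\numberwithin{equation}{section}

\title{Regularization by operator-adapted frame thresholding:\\
a proof from two scalar inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frikel and Haltmeier proved that soft-thresholding in a diagonal frame
decomposition (DFD) is a convergent regularization method, with a linear rate
for sparse solutions. Their proof rests on the theory of $\ell^1$-Tikhonov
regularization. We obtain existence, stability, norm convergence and the linear
rate by applying two elementary scalar inequalities to each coefficient. No
minimization problem, compactness argument or source condition is needed. The
proof also gives explicit constants, Lipschitz stability on bounded sets, and
convergence without any $\ell^1$-assumption on the solution.
\end{abstract}

\section{Introduction}

We consider the recovery of an unknown $x^+\in\X$ from data
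\begin{equation}\label{eq:ip}
  y^\delta=\Ao x^+ + z\,,\qquad \norm{z}\le\delta\,,
\end{equation}
where $\Ao\colon\X\to\Y$ is a bounded linear operator and $\X,\Y$ are Hilbert
spaces over $\K\in\{\mathbb R,\mathbb C\}$. A diagonal frame decomposition
(DFD) of $\Ao$ expresses each frame coefficient of $x^+$ as a coefficient of
$\Ao x^+$ divided by a number $\kappa_\la>0$. The singular value decomposition
(SVD) and the wavelet and curvelet decompositions of \cite{DonWVD,CD} are the
model cases. Division by small $\kappa_\la$ amplifies the noise. DFD
thresholding counters this by first passing the data coefficients through the
following function.

\begin{definition}[Soft-thresholding]
For $a\in\K$ and $t>0$ put $\soft(a,t)\coloneqq\sign(a)\max\{0,\abs a-t\}$,
where $\sign(a)\coloneqq a/\abs a$ for $a\ne0$ and $\sign(0)\coloneqq0$.
\end{definition}

Frikel and Haltmeier \cite[Theorems 4.3 and 4.4]{FH} showed that the resulting
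reconstruction maps $\Bo_\al$ are well defined and continuous, that
$\Bo_\al(y^\delta)\to x^+$ as $\al\to0$ and $\delta^2/\al\to0$ if the
coefficients of $x^+$ lie in a weighted $\ell^1$-space, and that the error is
$O(\delta)$ if the coefficients are sparse and $\al=C\delta$.

In this paper we give a short, self-contained proof of all these statements.
For linear methods one traditionally splits the error into an approximation
error and the reconstruction of pure noise \cite{EHN,EFLSH}. We do the same for
the nonlinear map $\Bo_\al$ and write
\begin{equation}\label{eq:split}
 \Bo_\al(y^\delta)-x^+
 =\bigl[\Bo_\al(\Ao x^++z)-x^+-\Bo_\al(z)\bigr]+\Bo_\al(z)\,.
\end{equation}
The bracket tends to zero with $\al$, uniformly over \emph{all} $z\in\Y$. The
last term is $O(\norm z^2/\al)$, because the thresholds are proportional to
$1/\kappa_\la$ and $\kappa_\la$ cancels from the estimate. The same
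cancellation gives existence and stability.

The proof in \cite{FH} identifies the thresholded coefficients with the
minimizer of an $\ell^1$-Tikhonov functional. It then imports existence,
stability and convergence of minimizers from \cite[Propositions 5--7]{GHS},
which involve weak compactness, lower semicontinuity and a passage from weak to
norm convergence. The rate is imported separately from
\cite[Theorem III.8]{Hal}, after checking a source condition and a restricted
injectivity condition. It can also be reached through the variational
inequalities of \cite{BFH}. Later work treats general nonlinear filters by
representing them as proximity operators \cite{EH}, and gives weak convergence
and Bregman distance estimates for strictly increasing filters \cite{ESH}. For
soft-thresholding, Lemmas~\ref{lem:scalar} and~\ref{lem:main} below replace all
of these tools.

The closest precedents for our method are componentwise arguments. Inequality
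\eqref{eq:s2} is a pointwise counterpart of the splitting of the risk in the
oracle inequality of Donoho and Johnstone \cite{DJ}. For noise below the
threshold it is the estimate behind Donoho's optimal recovery analysis
\cite{DonSoft}. Writing soft-thresholding as the identity minus a projection is
an instance of Moreau's decomposition \cite{Mor}, and its non-expansiveness is
standard \cite{DDD}. Lorenz \cite[Theorem 5.4]{Lor} proved convergence of
related thresholding rules in the SVD basis coefficient by coefficient, for
exact data. Solutions outside $\ell^1$ have been studied under the name of
oversmoothing, see \cite{MH} and the work \cite{GH} on diagonal operators cited
there. We claim no priority for the scalar facts or for that phenomenon. The
contribution is the direct proof of the theorems of \cite{FH}.

\subsection*{Outline}

Section~\ref{sec:dfd} fixes the notation for DFDs, and
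Section~\ref{sec:scalar} contains the two scalar inequalities. In
Section~\ref{sec:reg} we sum them over the frame and read off well-posedness,
convergence and rates.

\section{Diagonal frame decomposition}
\label{sec:dfd}

We use the definition of \cite{FH}, with an at most countable index set $\La$.

\begin{definition}[DFD]
A family $(u_\la,v_\la,\kappa_\la)_{\la\in\La}$ in $\X\times\Y\times(0,\infty)$
is a \emph{diagonal frame decomposition} for $\Ao$ if
\begin{enumerate}[label=(D\arabic*),leftmargin=3em]
\item\label{d1} $(u_\la)_\la$ is a frame of $\X$;
\item\label{d2} $(v_\la)_\la$ is a frame of $\overline{\ran(\Ao)}$;
\item\label{d3} $\Ao^*v_\la=\kappa_\la u_\la$ for every $\la\in\La$.
\end{enumerate}
\end{definition}

Let $\Uo^*x=(\inner{x}{u_\la})_\la$ and $\Vo^*y=(\inner{y}{v_\la})_\la$ be the
analysis operators, and let $\bar\Uo\xi=\sum_\la\xi_\la\bar u_\la$ be the
synthesis operator of a dual frame $(\bar u_\la)_\la$ of $(u_\la)_\la$. From
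frame theory \cite{Chr} we only need that $\Uo^*\colon\X\to\ell^2(\La)$,
$\Vo^*\colon\Y\to\ell^2(\La)$ and $\bar\Uo\colon\ell^2(\La)\to\X$ are bounded.
By duality and \ref{d3}, every $x\in\X$ satisfies
\begin{equation}\label{eq:dfd}
 \bar\Uo\Uo^*x=x
 \qquad\text{and}\qquad
 \inner{\Ao x}{v_\la}=\kappa_\la\inner{x}{u_\la}\quad(\la\in\La)\,.
\end{equation}
In particular $\Ao$ is injective, so $x^+$ is the only solution of
$\Ao x=\Ao x^+$.

\section{Scalar soft-thresholding}
\label{sec:scalar}

\begin{lemma}[Two scalar inequalities]\label{lem:scalar}
Let $t>0$ and $s\coloneqq\soft(\,\cdot\,,t)$. For all $a,b\in\K$,
\begin{align}
 \abs{s(a)-s(b)}&\le\frac{\abs a+\abs b}{t}\,\abs{a-b}\,,\label{eq:s1}\\
 \abs{s(a+b)-a-s(b)}&\le\min\{\abs a,2t\}\,.\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
Put $p(a)\coloneqq a-s(a)=\sign(a)\min\{\abs a,t\}$. Both $s$ and $p$ are
$1$-Lipschitz. Indeed, each has the form
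$re^{i\varphi}\mapsto g(r)e^{i\varphi}$ with a $1$-Lipschitz function $g$
satisfying $0\le g(r)\le r$, and replacing $r,r'$ by $g(r),g(r')$ increases
neither summand in
$\abs{re^{i\varphi}-r'e^{i\psi}}^2=(r-r')^2+2rr'(1-\cos(\varphi-\psi))$.

If $\abs a+\abs b\le t$, the left side of \eqref{eq:s1} is zero. Otherwise the
fraction exceeds $1$, and \eqref{eq:s1} holds because $s$ is $1$-Lipschitz.

The left side of \eqref{eq:s2} equals $\abs{p(b)-p(a+b)}$. This is at most
$\abs a$ because $p$ is $1$-Lipschitz, and at most $2t$ because $\abs p\le t$.
\end{proof}

\section{Regularization via DFD thresholding}
\label{sec:reg}

Our standing assumptions are those of \cite[Section 4]{FH}.

\begin{framed}
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item\label{b1} The operator $\Ao\colon\X\to\Y$ is linear and bounded.
\item\label{b2} It has a DFD $(u_\la,v_\la,\kappa_\la)_{\la\in\La}$.
\item\label{b3} The weights $d_\la\in\mathbb R$ satisfy
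  $d_0\coloneqq\inf_{\la\in\La}d_\la>0$.
\end{enumerate}
\end{framed}

\subsection{DFD soft-thresholding}

\begin{definition}[DFD soft-thresholding \cite{FH}]
For $\al>0$ and $y\in\Y$ set
\begin{equation}\label{eq:B}
 \To_\al(y)\coloneqq
 \Bigl(\frac1{\kappa_\la}
 \soft\Bigl(\inner{y}{v_\la},\frac{\al d_\la}{\kappa_\la}\Bigr)\Bigr)_{\la\in\La}\,,
 \qquad
 \Bo_\al(y)\coloneqq\bar\Uo\,\To_\al(y)\,.
\end{equation}
\end{definition}

This is the map $\Bo_\al^{\rm DFD}$ of \cite{FH}. That $\To_\al(y)$ lies in
$\ell^2(\La)$ is part of what we have to prove. Our estimates involve the
quantities
\[
 L\coloneqq\frac{\norm{\bar\Uo}\,\norm{\Vo^*}^2}{d_0}\,,\qquad
 \rho_\al(x)\coloneqq\Bigl(\sum_{\la\in\La}
 \min\Bigl\{\abs{\inner{x}{u_\la}},\frac{2\al d_\la}{\kappa_\la^2}\Bigr\}^2
 \Bigr)^{1/2}\le\norm{\Uo^*x}\,.
\]

\begin{lemma}[Basic estimates]\label{lem:main}
Let $\al>0$. Then $\To_\al$ maps $\Y$ into $\ell^2(\La)$, and for all $x\in\X$
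and $y,y',z\in\Y$,
\begin{align}
 \norm{\Bo_\al(y)-\Bo_\al(y')}
   &\le\frac{L}{\al}\,(\norm y+\norm{y'})\,\norm{y-y'}\,,\label{eq:B1}\\
 \norm{\Bo_\al(\Ao x+z)-x-\Bo_\al(z)}
   &\le\norm{\bar\Uo}\,\rho_\al(x)\,.\label{eq:B2}
\end{align}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:scalar} with $t=\al d_\la/\kappa_\la$ and divide by
$\kappa_\la$.

In \eqref{eq:s1} take $a=\inner{y}{v_\la}$ and $b=\inner{y'}{v_\la}$. Since
$\kappa_\la t=\al d_\la\ge\al d_0$ and
$\abs a+\abs b\le\norm{\Vo^*}(\norm y+\norm{y'})$, we get
\[
 \abs{\To_\al(y)_\la-\To_\al(y')_\la}
 \le\frac{\norm{\Vo^*}(\norm y+\norm{y'})}{\al d_0}\,
    \abs{\inner{y-y'}{v_\la}}\,.
\]
As $\To_\al(0)=0$, the case $y'=0$ shows that $\To_\al(y)\in\ell^2(\La)$.
Taking $\ell^2$-norms and applying $\bar\Uo$ gives \eqref{eq:B1}.

In \eqref{eq:s2} take $a=\inner{\Ao x}{v_\la}=\kappa_\la\inner{x}{u_\la}$ and
$b=\inner{z}{v_\la}$. We get
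\[
 \abs{\To_\al(\Ao x+z)_\la-\inner{x}{u_\la}-\To_\al(z)_\la}
 \le\min\Bigl\{\abs{\inner{x}{u_\la}},\frac{2\al d_\la}{\kappa_\la^2}\Bigr\}\,.
\]
Taking $\ell^2$-norms and applying $\bar\Uo$ gives \eqref{eq:B2}, since
$\bar\Uo\Uo^*x=x$.
\end{proof}

Now bound the bracket in \eqref{eq:split} by \eqref{eq:B2}, and the last term
by \eqref{eq:B1} with $y=z$ and $y'=0$. For every $x^+\in\X$, $\al>0$ and
$y^\delta\in\Y$ with $\norm{y^\delta-\Ao x^+}\le\delta$, this yields
\begin{equation}\label{eq:error}
 \boxed{\;\norm{\Bo_\al(y^\delta)-x^+}
 \le\norm{\bar\Uo}\,\rho_\al(x^+)+L\,\frac{\delta^2}{\al}\,.\;}
\end{equation}

\subsection{Convergence analysis}

The next theorem contains \cite[Theorem 4.3]{FH}. There, \ref{w2} asserts
continuity only, and \ref{w3} has the additional hypothesis
$\sum_\la d_\la\abs{\inner{x^+}{u_\la}}<\infty$.

\begin{theorem}[Well-posedness and convergence]\label{thm:well}
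Assume \ref{b1}--\ref{b3}.
\begin{enumerate}
\item\label{w1} \textsc{Existence:} For each $\al>0$, formula \eqref{eq:B}
 defines a map $\Bo_\al\colon\Y\to\X$.
\item\label{w2} \textsc{Stability:} Each $\Bo_\al$ is Lipschitz on bounded
 sets, and hence continuous.
\item\label{w3} \textsc{Convergence:} Let $x^+\in\X$ be arbitrary, and let
 $y^k\in\Y$ satisfy $\norm{y^k-\Ao x^+}\le\delta_k$. If $\al_k>0$,
 $\al_k\to0$ and $\delta_k^2/\al_k\to0$, then
 $\norm{\Bo_{\al_k}(y^k)-x^+}\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items \ref{w1} and \ref{w2} were shown in Lemma~\ref{lem:main}. Each summand of
$\rho_{\al_k}(x^+)^2$ tends to zero as $k\to\infty$ and is bounded by
$\abs{\inner{x^+}{u_\la}}^2$, which is summable over $\la$. Hence
$\rho_{\al_k}(x^+)\to0$ by dominated convergence, and \eqref{eq:error} gives
\ref{w3}.
\end{proof}

\subsection{Convergence rates}

For the linear rate we assume that $\Uo^*x^+$ is sparse.

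\begin{framed}
\begin{enumerate}[label=(B\arabic*),leftmargin=3em,start=4]
\item\label{b4} The set $S\coloneqq\{\la\in\La\mid\inner{x^+}{u_\la}\ne0\}$ is
 finite.
\end{enumerate}
\end{framed}

The further condition (B5) of \cite{FH}, that $\kappa_\la\ne0$ on $S$, holds by
the definition of a DFD. The following is therefore \cite[Theorem 4.4]{FH},
with an explicit constant.

\begin{theorem}[Convergence rates]\label{thm:rates}
Assume \ref{b1}--\ref{b4} and let $C>0$. For all $\delta>0$ and all
$y^\delta\in\Y$ with $\norm{y^\delta-\Ao x^+}\le\delta$, the choice
$\al=C\delta$ gives
\[
 \norm{\Bo_\al(y^\delta)-x^+}\le c_+\delta\,,\qquad
 c_+\coloneqq2C\,\norm{\bar\Uo}
 \Bigl(\sum_{\la\in S}\frac{d_\la^2}{\kappa_\la^4}\Bigr)^{1/2}+\frac LC\,.
\]
\end{theorem}

\begin{proof}
The summands of $\rho_\al(x^+)^2$ vanish outside $S$, so
$\rho_\al(x^+)\le2\al\,(\sum_{\la\in S}d_\la^2/\kappa_\la^4)^{1/2}$. Insert
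this and $\al=C\delta$ into \eqref{eq:error}.
\end{proof}

This completes the proof of the results of \cite{FH}. We close with three
by-products.

\begin{remark}[Non-sparse solutions]
Suppose that
$\sum_\la\abs{\inner{x^+}{u_\la}}^q(d_\la/\kappa_\la^2)^{2-q}<\infty$ for some
$q\in(0,2)$. From $\min\{a,b\}^2\le a^qb^{2-q}$ for $a,b\ge0$ we get
$\rho_\al(x^+)=O(\al^{1-q/2})$. With $\al=C\delta^{4/(4-q)}$, estimate
\eqref{eq:error} gives the rate $O(\delta^{(4-2q)/(4-q)})$.
\end{remark}

\begin{remark}[Sharpness]
Let $(u_\la)_\la$ and $(v_\la)_\la$ be orthonormal and $d_\la=1$, so that
$\norm{\bar\Uo}=L=1$. For exact data, the $\la$th coefficient of the error has
modulus $\min\{\abs{\inner{x^+}{u_\la}},\al/\kappa_\la^2\}$, so the error is at
least $\rho_\al(x^+)/2$. For $x^+=0$, $z=\delta v_\la$ and
$\al=\kappa_\la\delta/2$, the error equals $\delta^2/(4\al)$. Thus each term of
\eqref{eq:error} is attained up to a constant factor. In the second example
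$\delta=\kappa_\la$ gives $\delta^2/\al=2$ and error $1/2$. So if
$\inf_\la\kappa_\la=0$, the condition $\delta_k^2/\al_k\to0$ in
Theorem~\ref{thm:well} cannot be weakened to boundedness.
\end{remark}

\begin{remark}[Non-injective operators]
Apart from the boundedness of $\Uo^*$, $\Vo^*$ and $\bar\Uo$, we used the DFD
only through \eqref{eq:dfd} at $x=x^+$. If $(u_\la)_\la$ is merely a frame of
$\ker(\Ao)^\perp$, as in \cite{EFLSH,EH}, both theorems therefore hold with the
same proofs for the minimum norm solution $x^+\in\ker(\Ao)^\perp$.
\end{remark}

\section{Conclusion}

The regularizing properties of DFD soft-thresholding follow directly from its
defining formula. One scalar inequality gives existence, stability and the
noise bound $L\delta^2/\al$. A second one bounds the rest of the error
independently of the noise. Norm convergence and the linear rate, which the
variational approach obtains from separate theorems, are then two consequences
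of the single estimate \eqref{eq:error}. The argument uses the diagonal form of
the estimator, and it does not replace the variational theory for
$\ell^1$-analysis or $\ell^1$-synthesis regularization in redundant frames.

\end{document}
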